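# Near-optimal worst-case testing of every symmetry group in quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry test certifies a device only if it rejects every evolution that breaks the symmetry appreciably. We study such tests for an arbitrary closed proper subgroup $H$ of $\mathrm U(d)$ that contains the global phases. The task is to decide, from forward queries alone, whether an unknown unitary lies in $H$ or is $\varepsilon$-far from it in diamond distance. For $\varepsilon$ below an absolute constant, we show that the query complexity is $\min\{a/\varepsilon^2,\sqrt{ad}/\varepsilon\}$ up to a factor $O(\log^5(2a))$. Here $a$ is the least codimension of an invariant subspace whose special unitary group lies in $H$. Thus every such group is tested with $\tilde O(d/\varepsilon)$ queries, against $\Theta(d^2/\varepsilon)$ for tomography. The upper bound is attained by a parallel, ancilla-assisted protocol with zero type-I error, which we do not claim to be gate-efficient. The lower bound covers adaptive and indefinite-causal-order strategies with two-sided error. For time-reversal and diagonal symmetry we remove the logarithms and obtain $\Theta(d/\varepsilon)$.

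**Introduction.—** The unitaries that respect a given symmetry form a group, so checking a symmetry means testing membership in a subgroup $H\subset\mathrm U(d)$. Chen, Zhu, He, Liu and Wang [1] cast this as a hypothesis test between a random element of $H$ and a Haar-random unitary. For time-reversal (T) and diagonal (Z) symmetry of a qubit, with up to six and five queries respectively, they found optimal protocols that are parallel and have zero type-I error. Neither adaptivity nor indefinite causal order improved on them, and the authors suggested that group structure is the reason. Hayashi, Chen, Zhu and Wang [2] confirmed this for every compact subgroup, and Ref. [3] analysed the resources that the optimal protocols consume.

These results rely on the alternative being Haar random. In large dimension such an alternative is typically very far from $H$, whereas a faulty device may break the symmetry slightly and in a single unknown direction. The alternatives then no longer form a group, and without group structure causal order can matter [4].

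Less is known about this worst-case problem. Wang [5] tested several groups in an average-case distance and asked for general results on continuous subgroups; see also Ref. [6]. In diamond distance, the only general method we know of is tomography, which takes $\Theta(d^2/\varepsilon)$ queries [7], even in parallel [8]. Certification of a single target unitary is better understood. It takes $\Theta(\sqrt d/\varepsilon)$ queries when the inverse is available [9]. Against arbitrary noisy channels it takes $\Theta(d/\varepsilon)$ forward queries, by a sequential protocol [10] and a lower bound that uses non-unitary alternatives [11].

In this paper we determine the worst-case complexity for all closed subgroups, up to logarithmic factors. It depends on the group through a single integer. Parallel protocols with zero type-I error turn out to be nearly optimal for every group, so the phenomenon seen in Ref. [1] survives, up to these factors, without the Haar alternative.

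**Worst-case hypothesis testing of unitary groups.—** Throughout, $H\subset \mathrm U(d)$ is a known closed subgroup containing all scalars $e^{i\phi}I$. The unknown operation is promised to be a unitary $U$, and we may query $U$ but not its inverse. Put
$$\operatorname{dist}(U,H)=\min_{h\in H}\|U-h\|,$$
with the operator norm. The diamond distance from the channel of $U$ to the channels of $H$ lies between this number and twice this number [7]. We call $U$ *$\varepsilon$-far* if $\operatorname{dist}(U,H)\ge\varepsilon$.

The type-I error of a test is its largest rejection probability on $H$. The type-II error is its largest acceptance probability on $\varepsilon$-far unitaries. A *parallel* test prepares a state, applies $U^{\otimes m}\otimes I$ once, and measures.

Let $a=a(H)$ be the least codimension of an $H$-invariant subspace $L$ such that $\mathrm{SU}(L)\oplus I_{L^\perp}\subset H$. The choice $L=0$ is allowed, and $a=0$ exactly when $H=\mathrm U(d)$. Define
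$$Q=\min\left\{\frac a{\varepsilon^2},\ \frac{\sqrt{ad}}{\varepsilon}\right\}.$$
For $\varepsilon\le1$ we have $a/\varepsilon\le Q\le d/\varepsilon$. Hence $Q=\Theta(d/\varepsilon)$ whenever $a\ge d/2$.

**Main results.—** Our main theorem is an upper bound for all groups.

**Theorem 1.** *Let $H\ne\mathrm U(d)$ and $0<\varepsilon\le1$. There is a parallel test with $O(Q\log^5(2a))$ queries, type-I error $0$, and type-II error at most $1/3$. The implied constant is absolute.*

The proof splits $H$ into two parts. Classical simple factors that act with low multiplicity are too large to learn, so we test their structure directly with bosonic probes. What remains of $H$ has nearly linear metric entropy, and we learn it in one round. A parametric amplifier then certifies the estimate in logarithmically many rounds. Finally, a minimax argument converts this few-round protocol into a parallel one that never rejects an element of $H$.

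**Positivity bounds the number of queries.—** Every $m$-query strategy, whether parallel, adaptive or of indefinite causal order, accepts with probability
$$p(U)=\langle\!\langle U^{\otimes m}|T|U^{\otimes m}\rangle\!\rangle,\qquad T\succeq0. \tag{1}$$
Reference [1] obtained its max-relative entropy bound by keeping only the constraint $T\succeq 0$. The same relaxation suffices in the worst case.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $H\neq\mathrm U(d)$ and $0<\varepsilon\le\varepsilon_0$, every test of the form (1) with both errors at most $1/3$ has $m\ge cQ$.*

The proof is a polynomial method [12] which exploits the fact that forward queries produce holomorphic amplitudes. For $a=1$, the bound has the same form as the inverse-free lower bound for amplitude estimation in Ref. [13], which strengthens Ref. [14].

**Explicit protocols.—** When $H$ is defined by covariance under a symmetry, there is a simple test that loses no logarithm.

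**Theorem 3.** *Let $\mathcal G$ be a compact group of unitary and antiunitary operators on $\mathbb C^d$, and let $H=\{U: gUg^{-1}\propto U\text{ for all }g\in\mathcal G\}$. For $0<\varepsilon\le 1$ there is a parallel test with $O(d/\varepsilon)$ queries, type-I error $0$, and type-II error at most $1/3$.*

The test draws a random $g\in\mathcal G$ and compares $U$ with $gUg^{-1}$, using maximally entangled states on symmetric subspaces. Complex conjugation gives T-symmetry, and the diagonal torus gives Z-symmetry. Table I collects some consequences.

| Group $H$ | $a(H)$ | Queries |
|---|---|---|
| T-symmetry, $\mathrm U(1)\cdot\mathrm O(d)$ | $d$ | $\Theta(d/\varepsilon)$ |
| Z-symmetry, $\mathrm U(1)^d$ | $d-1$ | $\Theta(d/\varepsilon)$ |
| Any irreducible $H\ne \mathrm U(d)$ | $d$ | $\tilde\Theta(d/\varepsilon)$ |
| Any $H$ that is finite modulo phases | $\ge d-1$ | $\tilde\Theta(d/\varepsilon)$ |
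| $\mathrm U(b)\times\mathrm U(d-b)$, $1\le b\le d/2$ | $b$ | $\Theta(\min\{b/\varepsilon^2,\sqrt{bd}/\varepsilon\})$ |

*Table I. Worst-case complexity for $d\ge2$ and $\varepsilon\le\varepsilon_0$. The tilde hides a factor $O(\log^5(2d))$.*

**Error tolerance.—** Running $k$ copies of our tests in parallel lowers the type-II error to $3^{-k}$ and keeps the type-I error at zero. Conversely, for $\varepsilon\le\varepsilon_0$, tolerating a type-I error of $1/3$ and allowing any causal structure together save at most a factor $O(\log^5(2a))$, by Theorems 1 and 2.

**Concluding remarks.—** Up to logarithms, no symmetry group is harder to test from forward queries than the group of global phases.

There is also an algebraic consequence. The rejection amplitudes of a test with zero type-I error are homogeneous polynomials that vanish on $H$. So if a unitary $U$ satisfies every homogeneous equation of degree at most $m$ that holds on $H$, then $\operatorname{dist}(U,H)=O(d\log^5(2d)/m)$. This is a nonabelian counterpart of the transference theorems for lattices [15].

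We do not know whether any logarithm is needed in Theorem 1. The probe in that theorem comes from a minimax argument, so efficient implementations also remain open.

---

# Appendix

## I. Preliminaries and basic setup

We write $\|\cdot\|_2$ for the unnormalized Hilbert–Schmidt norm. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. The *polar factor* of a square matrix is the unitary in its polar decomposition, and is a nearest unitary in $\|\cdot\|_2$.

Our intermediate protocol uses *controlled queries*, which apply $U\oplus1$ on $\mathbb C^d\oplus\mathbb C$. We call the extra direction *idle*. A *round* is a parallel layer with a fixed number of such queries. Proposition S4 removes both the rounds and the control.

On the Fock space $\bigoplus_k\mathrm{Sym}^k(\mathbb C^w)$ put $\Gamma(X)=\bigoplus_kX^{\otimes k}$. Since $\bigoplus_{k\le M}\mathrm{Sym}^k(\mathbb C^w)\cong\mathrm{Sym}^M(\mathbb C^w\oplus\mathbb C)$, a round of $M$ queries applies $\Gamma(U)$ to states with at most $M$ photons.

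We use five published facts. The proofs of (F1) and (F4) depend on the classification of finite simple groups.

- **(F1)** A finite subgroup of $\mathrm U(w)$ has an abelian subgroup of index at most $(w+1)!$ if $w\ge71$ [16]. With Jordan's theorem, the index is at most $(2w)^{Cw}$ for all $w$.
- **(F2)** A compact Lie group has a finite subgroup that meets every connected component [17].
- **(F3)** Suppose a compact simple Lie algebra $\mathfrak s$ has a nontrivial irreducible representation of dimension below $\dim\mathfrak s/300$. Then $\mathfrak s$ is $\mathfrak{su}(n)$, $\mathfrak{so}(n)$ or $\mathfrak{sp}(n/2)$, and the representation is the defining one on $\mathbb C^n$ or its dual. This follows from Weyl's dimension formula; see the tables in Ref. [18].
- **(F4)** For an isometric group action on a unit sphere of dimension at least two, the diameter of the quotient is zero or at least an absolute positive constant [19].
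- **(F5)** A closed subgroup of $\mathrm U(n)$, $n\ge2$, that contains the scalars and is transitive on the unit sphere is $\mathrm U(n)$ or a conjugate of $\mathrm U(1)\cdot\mathrm{Sp}(n/2)$ [20].

**Lemma S1.** *Let $X,X_0$ be isometries on $\mathbb C^k$ with $X_0^\dagger X\succeq0$. Suppose $m$ registers of a pure state, each with maximally mixed marginal, are sent through $X$ instead of $X_0$. Then the output vector moves by at most $\sqrt{m/k}\,\|X-X_0\|_2$. The hypothesis $X_0^\dagger X\succeq0$ holds if $X_0$ is nearest to $X$ among the isometries with a given range.*

*Proof.* Put $K=X_0^\dagger X$. Since $I-K^{\otimes m}\preceq\sum_j(I-K_j)$, the squared distance is
$$2-2\langle K^{\otimes m}\rangle\le 2m\operatorname{Tr}(I-K)/k=m\|X-X_0\|_2^2/k.$$
The last claim is the polar decomposition. ∎

## II. Upper bound and protocol construction

### A. Two tests with zero type-I error

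**Lemma S2 (leakage).** *Let $P$ be a projector of rank $b\geq 1$ on $\mathbb C^d$, and let $0<\eta\le1$. There is a parallel test with $O(\min\{b/\eta^2,\sqrt{bd}/\eta\})$ queries that never rejects if $UP=PU$. It rejects with probability at least $1/6$ if $\|(I-P)UP\|_2\ge\eta$.*

*Proof.* Put $Z=I-2P$ and $D=pP+q(I-P)$. Prepare the thermal state with mean occupation matrix $D$. Measure the parity $\Gamma(Z)$, apply $\Gamma(U)$, measure the parity again, and reject if it changed.

The expectation of $\Gamma(Y)$ in this state is $1/\det(I+D(I-Y))$. The correlation of the two outcomes is this expression at $Y=ZU^\dagger ZU$.

The projectors $P$ and $U^\dagger PU$ have equal rank. So the space splits into lines on which they agree and planes on which each has rank one. On the $j$th plane, $Y$ is a rotation by $2\theta_j$, where the $s_j=\sin\theta_j$ are the nonzero singular values of $(I-P)UP$. Evaluating the $2\times2$ determinants gives the correlation
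$$\prod_j\bigl(1+2(p+q+2pq)s_j^2\bigr)^{-1}.$$
If $p+q+2pq\ge\eta^{-2}$ and $\sum_j s_j^2\ge\eta^2$, the parity therefore changes with probability at least $1/3$.

Choose $(p,q)=(\eta^{-2},0)$ or $(\sqrt{d/b},\sqrt{b/d})/\eta$. The mean photon number is then at most $b/\eta^2$ or $2\sqrt{bd}/\eta$. Measure the photon number first, and accept without querying if it exceeds six times its mean. This loses at most $1/6$ in rejection probability. ∎

**Lemma S3 (comparison).** *Let $A,A'$ be unknown unitaries on $\mathbb C^n$, and let $q\ge1$ be an integer. There is a parallel test with $qn$ queries to each, all on registers with maximally mixed marginals, that never rejects if $A'\propto A$. It rejects with probability at least $c\min\{1,q^2\kappa^2\}$, where $\kappa=\min_{|\zeta|=1}\|A'-\zeta A\|_2$. A second such test has $\bar A$ in place of $A$ in both conditions.*

*Proof.* Let $m=qn$. Let $\Phi_m$ be the standard maximally entangled state on two copies of $\mathrm{Sym}^m(\mathbb C^n)$, and let $\chi$ be the normalized character of $\mathrm{Sym}^m$.

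The first test is a swap test between $(A^{\otimes m}\otimes I)\Phi_m$ and $(A'^{\otimes m}\otimes I)\Phi_m$. It rejects with probability $(1-|\chi(A^\dagger A')|^2)/2$. The second test projects $(A^{\otimes m}\otimes A'^{\otimes m})\Phi_m$ onto $\Phi_m$. It rejects with probability $1-|\chi(AA'^T)|^2$.

It remains to bound $|\chi(Z)|$ for a unitary $Z$ with eigenvalues $z_j$ and $\min_\zeta\|Z-\zeta I\|_2=\kappa$. We may assume $n\ge2$. Then
$$\kappa^2=2(n-|\operatorname{Tr}Z|)\le\frac2n\sum_{j<k}|z_j-z_k|^2.$$
Averaging over maximal matchings gives a matching of the indices with $\sum_{\{j,k\}}|z_j-z_k|^2\ge\kappa^2/2$. For its pairs put $u_{jk}=\min\{1,q^2|z_j-z_k|^2\}$, so that $u=\sum u_{jk}\ge\min\{1,q^2\kappa^2/2\}$.

Now $\chi(Z)=\mathbb E\prod_jz_j^{n_j}$, where $(n_j)$ is uniform among nonnegative integer vectors with sum $m$. Condition on the sums $n_j+n_k$ over the matched pairs. The pairs are then split uniformly and independently. A pair with sum at least $q$ contributes a normalized geometric sum of modulus at most $e^{-cu_{jk}}$. Moreover,
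$$\Pr[n_j\ge q]=\prod_{i=1}^{n-1}\Bigl(1-\frac q{m+i}\Bigr)\ge\frac1e.$$
Thus $|\chi(Z)|\le\mathbb Ee^{-c\Xi}$ for a random variable $0\le\Xi\le u$ with $\mathbb E\Xi\ge u/e$. Convexity gives $|\chi(Z)|\le1-(1-e^{-cu})/e$. ∎

### B. Removing rounds

The next proof purifies the Haar measure on $H$, in the spirit of recording methods [21]. Removing control through a random global phase also appears in Ref. [22].

**Proposition S4.** *Suppose a test with $t$ rounds and $m$ controlled queries in total has both errors at most $1/3$. Then there is a parallel test with $O(t^2m)$ ordinary queries, type-I error $0$, and type-II error at most $1/3$.*

*Proof.* Put $\pi_k(U)=(U\oplus1)^{\otimes k}$, $\pi=\pi_m$, and $\mathcal A=\operatorname{span}\pi(H)$. Padding with idle registers makes each $\pi_k$, $k\le m$, a subrepresentation of $\pi$.

Given a state $\rho$, consider the test that applies $\pi(U)$ to a purification $|\rho\rangle$ and projects onto $\mathcal A|\rho\rangle$. It has zero type-I error, and it rejects with probability
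$$\min_{A\in\mathcal A}\operatorname{Tr}\rho\,(\pi(U)-A)^\dagger(\pi(U)-A).$$
Since $H$ contains the scalars, $\mathcal A$ contains the spectral projectors of the number of non-idle registers. This number can therefore be measured first, and ordinary queries suffice.

Let $\gamma$ be the supremum over $\rho$ of the least rejection probability on $\varepsilon$-far unitaries. It suffices to show $\gamma\ge c/t^2$ and then to repeat the test $O(t^2)$ times.

Fix $\gamma'>\gamma$. Apply the minimax theorem to the states and the convex hull of the operators $(\pi(U)-A)^\dagger(\pi(U)-A)$. It gives a finitely supported random pair $(U,A)$, with $U$ always $\varepsilon$-far and $A=\sum_sc_s\pi(h_s)$, $h_s\in H$, such that
$$\mathbb E\,(\pi(U)-A)^\dagger(\pi(U)-A)\preceq\gamma'I. \tag{S1}$$
All norms below include the root mean square over this pair.

Let $\mathcal F_k\subset L^2(H)$ be the span of the matrix entries of $\pi_k$, and let $R$ be right translation. Every irreducible constituent of $\mathcal F_k$ occurs in $\pi_k|_H$. So there is an isometry $J$ intertwining $R|_{\mathcal F_k}$ with a multiple of $\pi_k|_H$. Put $R(A)=\sum_sc_sR(h_s)$.

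Let $\Psi$ be a fixed unit vector in the tensor product of $\mathcal F_k$, $w$ query registers and a workspace, where $k+w\le m$. By (S1),
$$\Bigl\|J\sum_sc_s\bigl(R(h_s)\otimes\pi_w(h_s)\bigr)\Psi-\pi_{k+w}(U)J\Psi\Bigr\|\le\sqrt{\gamma'}. \tag{S2}$$
Apply (S2) also with $w=0$, and multiply that instance by the unitary $\pi_w(U)$. The triangle inequality gives
$$\Bigl\|\sum_sc_s\bigl(R(h_s)\otimes\pi_w(h_s)\bigr)\Psi-\bigl(R(A)\otimes\pi_w(U)\bigr)\Psi\Bigr\|\le2\sqrt{\gamma'}. \tag{S3}$$

Defer the measurements of the given test, and let $\psi_j(g)$ be its state after round $j$ on input $g$. Then $\psi_{j+1}(g)=W_j\pi_w(g)\psi_j(g)$, where $W_j$ is a fixed unitary and $w$ is the width of the round. On $H$, the components of $\psi_j$ lie in $\mathcal F_k$, where $k$ counts the queries made so far.

Let $e_j$ be the norm of $h\mapsto\psi_j(hU)-(R(A)\psi_j)(h)$, with $h$ Haar distributed on $H$. Applying (S1) to the all-idle vector gives $e_0\le\sqrt{\gamma'}$. Applying (S3) to $\Psi=\psi_j|_H$ gives $e_{j+1}\le e_j+2\sqrt{\gamma'}$.

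Let $\Pi$ be the accepting projector. By (S2) with $w=0$, we have $\|R(A)\Pi\psi_t\|\ge\|\Pi\psi_t\|-\sqrt{\gamma'}$. Every $hU$ is $\varepsilon$-far, so
$$\sqrt{1/3}\ge\sqrt{2/3}-(2t+2)\sqrt{\gamma'}.$$
Letting $\gamma'\downarrow\gamma$ completes the proof. ∎

### C. Learning inside a group

Let $G\subset\mathrm U(w)$ be closed, with Haar probability measure $\mu$. Put $\nu=w+\dim G$ and $v(\tau)=\mu\{g:\|g-I\|\le\tau\}$.

**Lemma S5.** *For $0<\tau\le\tau'$, we have $v(\tau')\le(2w)^{C\nu}(\tau'/\tau)^\nu v(\tau)$.*

*Proof.* Let $S$ be the commutator subgroup of the identity component of $G$, and let $Z$ be the centralizer of $S$ in $G$. The group $SZ$ is the kernel of the action on the Dynkin diagram of $S$, so its index is at most $w!$.

The identity component of $Z$ is a torus. Multiplying its $k!$-torsion by the finite group from (F2) shows that $Z$ is the closure of an increasing union of finite groups. By (F1) and König's lemma, this union has an abelian subgroup of index at most $(2w)^{Cw}$. Taking closures, $Z$ has such a subgroup $A$.

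Decompose $\mathbb C^w$ into irreducible blocks for $SA$. These blocks are irreducible for $S$, and $A$ lies in the torus $T$ of block scalars. Thus $G$ is covered by $(2w)^{Cw}$ cosets of $ST$.

Suppose $k=su$, with $s\in S$ and $u\in T$, satisfies $\|k-I\|\le2\tau'$. Choose a maximal torus of $S$ containing $s$. Each root value of $s$ is an eigenvalue of $\operatorname{Ad}k$, so it is within $4\tau'$ of $1$. Choose a Hermitian generator $X$ of that torus such that $e^{iX}$ has the same simple root values as $s$, with $|\alpha(X)|\le2\pi\tau'$ for each simple root $\alpha$.

On each block the weights sum to zero, and each is reached from the highest weight by fewer than $w$ simple-root steps. Hence $\|X\|=O(w\tau')$. Also $se^{-iX}$ is central in $S$, so $ke^{-iX}$ lies in $T$, within $O(w\tau')$ of $I$. Therefore $k$ is the exponential of an element of norm $O(w\tau')$ in the Lie algebra of $ST$.

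This algebra has dimension at most $\nu$, and the exponential is $1$-Lipschitz on it. So the ball of radius $\tau'$ in $G$ is covered by $(2w)^{Cw}(Cw\tau'/\tau)^\nu$ sets of diameter at most $\tau$. Each has measure at most $v(\tau)$. ∎

**Proposition S6.** *Let $0<\delta\le1$ and $0<\beta<1/2$. One round of $O(\nu\log(2w)\log(2w/\beta)/\delta)$ controlled queries to an unknown $B\in G$ yields $\hat B\in G$ with $\|\hat B-B\|\le\delta$, with probability at least $1-\beta$. For $G=\mathrm U(w)$, the same number of ordinary queries, on registers with maximally mixed marginals, gives this accuracy up to a phase.*

*Proof.* We use covariant estimation [23]. Let $f\neq0$ be a polynomial function on $G$ of degree at most $m$ in the matrix entries. As in Proposition S4, one round of $m$ queries applies right translation by $B$ to $f\in L^2(G)$. Measure the position $g$ and output $\hat B=g^{-1}$. The error $\hat B^{-1}B$ then has density proportional to $|f|^2$, whatever $B$ is.

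Split $\mathbb C^w$ into irreducible blocks of dimensions $w_i$. For $g\in G$, let $P(g)$ project onto the eigenvalues $z$ with $|z-1|>\delta$, and let $b_i(g)$ be its rank on block $i$.

*Small error for given weights.* Fix a probability vector $(p_i)$, and put $E=C_1\nu\log(2w)$ with $C_1$ large. Set
$$n=\lceil4/\delta\rceil,\qquad n_0=\lceil n/w\rceil,\qquad k_i=\lceil200p_iE/w_i\rceil,\qquad q_n(z)=\frac1n\sum_{j<n}z^j.$$
Take
$$f(g)=\det q_{n_0}(g)^{\nu}\prod_i\det q_n(g|_i)^{k_i}.$$
This is a class function of degree at most $202nE$. On the unit circle, $|q_n(z)|\le\min\{1,2/(n|z-1|)\}$ and $|q_n(z)-1|\le(n-1)|z-1|$. In particular $|f|\ge1/2$ on the ball of radius $\tau_0=1/(404nE)$.

The first factor of $f$ has modulus at most $\min\{1,\tau/\|g-I\|\}^\nu$, where $\tau=2/n_0\le808wE\tau_0$. Sum over dyadic shells and use Lemma S5 and $\nu\le2w^2$. For large $C_1$ this gives
$$\int|\det q_{n_0}|^{2\nu}d\mu\le2(2w)^{C\nu}(2\tau/\tau_0)^\nu v(\tau_0)\le4^Ev(\tau_0)/800.$$
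If $\sum_ip_ib_i(g)/w_i\ge1/200$, then $\sum_i k_ib_i(g)\ge E$, so the remaining factor of $f$ has modulus at most $2^{-E}$. This event therefore has probability at most $1/200$. Hence $\mathbb E\sum_ip_ib_i/w_i\le1/100$.

*Small error on every block.* By the minimax theorem, some mixture of these estimators has $\mathbb E\,b_i/w_i\le1/100$ for all $i$ simultaneously. Its error distribution is conjugation invariant, so Schur's lemma gives $\mathbb EP(B^{-1}\hat B)\preceq I/100$.

Take $O(\log(2w/\beta))$ independent estimates $B_s$. By the matrix Hoeffding inequality [24], with probability at least $1-\beta$ the element $g=B$ satisfies
$$\operatorname{avg}_sP(g^{-1}B_s)\preceq I/10.$$
Output any $g\in G$ with this property.

Put $Y=g^{-1}B-I$, $P_s=P(B^{-1}B_s)$ and $P_s'=P(g^{-1}B_s)$. Since $(g^{-1}B)(B^{-1}B_s)=g^{-1}B_s$, we have $\|(I-P_s')Y(I-P_s)\|\le2\delta$. Expand this product and average over $s$. Each of the three terms containing a projector has norm at most $\|Y\|/10$; for $\operatorname{avg}_sP'_sYP_s$ this follows from Cauchy–Schwarz. Thus $\|Y\|\le2\delta+\frac3{10}\|Y\|$, so $\|Y\|\le3\delta$. Now rescale $\delta$.

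For $G=\mathrm U(w)$, running the protocol on $\zeta B$ with a uniformly random phase $\zeta$ dephases the number of non-idle registers. So it can be done with ordinary queries. Precomposing all queries with one known Haar-random unitary makes their marginals maximally mixed. ∎

### D. Certification in few rounds

The following test is an iterated $\mathrm{SU}(1,1)$ interferometer [25]. Modes with a small phase oscillate, while a mode with a larger phase grows exponentially.

**Proposition S7.** *Let $V\subset\mathbb C^d$ have dimension $w$, and let $0<\delta\le1/2$. Let $M$ be the compression of $U$ to $V$, with polar factor $Z$. There is a test with $t=O(\log(2w))$ rounds and $O(t^3w/\delta)$ controlled queries such that:*

1. *if $UV=V$ and $\|Z-I\|\le\delta$, it accepts with probability at least $0.99$;*
2. *if $\|Z-I\|\ge4\delta$, it rejects with probability at least $0.99$.*

*Proof.* Use signal modes $a_j$ for $V$ and idler modes $b_j$ for $\bar V$. Let $S=\exp\bigl(s\sum_j(a_j^\dagger b_j^\dagger-a_jb_j)\bigr)$ with $\cosh2s=1/\delta$. Consider first the ideal process, which applies $\Gamma(-I)S^{-1}\Gamma(Z)S$ to the vacuum $t$ times. Here $\Gamma$ acts on the signal modes.

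The operator $S$ has the same form in every orthonormal basis of $V$. So the process factorizes over an eigenbasis of $Z$. For an eigenvalue $z=e^{i\theta}$, one iteration is represented, up to a phase, by the $\mathrm{SU}(1,1)$ matrix
$$g=i\sigma_z\,e^{-s\sigma_x}e^{i\theta\sigma_z/2}e^{s\sigma_x}=i\cos(\theta/2)\sigma_z-\sin(\theta/2)e^{2s\sigma_x}.$$
An element of $\mathrm{SU}(1,1)$ takes the vacuum to a state whose signal photon number is geometric. Its mean is the squared modulus of the off-diagonal entry.

Put $x=|\operatorname{Tr}g|/2=|z-1|/(2\delta)$. By Cayley–Hamilton, the mean after $j$ iterations is
$$(1-\delta^2)\,x^2\,u_{j-1}(x)^2,$$
where $u_j$ is the Chebyshev polynomial of the second kind. There are two cases.

- If $|z-1|\le\delta$, then $x\le1/2$ and the mean is at most $1/3$. At the moment of each query it is at most $\|e^{s\sigma_x}g^j\|^2\le6/\delta$.
- If $|z-1|\ge4\delta$, then $x\ge2$ and the final mean is at least $3^t$.

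An actual run aborts if the signal has more than $Ctw/\delta$ photons before a query, or if a query sends a photon out of $V$. It rejects if it aborts or if the final signal count exceeds $Ctw$. Choose $t=O(\log(2w))$ such that $3^t\ge10(Ctw+1)$.

A sum of $w$ independent geometric variables with means at most $\bar n\ge1$ exceeds $4\bar n y$ with probability at most $2^we^{-y}$. In case 1, for large $C$, each cutoff is therefore exceeded with probability at most $e^{-C't}$ in the ideal process, with $C'$ as large as we wish. By the triangle inequality, the run rejects with probability at most $10^{-5}/t$.

In case 2, a query that does not abort acts as $\Gamma(Z)K$. Here $K$ is $\Gamma(|M|)$ times the cutoff projector, so $0\preceq K\preceq I$. We have $\|(I-K)\phi\|^2\le\|\phi\|^2-\|K\phi\|^2$ for every $\phi$. So if the total abort probability is $\kappa$, the final unnormalized state is within $\sqrt{t\kappa}$ of the ideal one.

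The ideal final count exceeds $Ctw$ with probability at least $0.9$. Hence either $\kappa\ge1/(100t)$, or the run rejects with probability at least $(\sqrt{0.9}-0.1)^2$.

Perform $500t$ runs in parallel, and reject if any of them rejects. ∎

### E. Proof of Theorem 1

Put $\ell=\log_2(2a)$, $\delta=c_*\varepsilon$ and $\eta=\delta/\ell$, where $c_*$ is a small constant chosen last. We construct a test with $O(\ell)$ rounds, $O(Q\ell^3)$ controlled queries, and both errors at most $1/3$. Proposition S4 then proves the theorem.

**Large factors.** For a simple factor $S$ of the identity component of $H$, let $D(S)$ be the codimension of its fixed subspace. Call $S$ *large* if $\dim S>300D(S)$.

By (F3), a large factor is $\mathrm{SU}(n)$, $\mathrm{SO}(n)$ or $\mathrm{Sp}(n/2)$. It acts only through its defining representation and the dual, with total multiplicity below $n/300$. Two large factors cannot both act nontrivially on an irreducible summand of the identity component, since that would give both $n'<n/300$ and $n<n'/300$.

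Let $N$ be the product of the large factors. It is normal in $H$, and its isotypic decomposition is
$$\mathbb C^d=V_0\oplus\bigoplus_{i\ge1}V_i,\qquad V_i=L_i\otimes R_i.$$
Here $N$ fixes $V_0$, and a single large factor acts on $L_i=\mathbb C^{n_i}$. Put $r_i=\dim R_i<n_i$. We call the $V_i$ *sectors*, and write $P_i$ for their projectors.

If the dual of $L_i$ occurs, as $L_{i'}$, we call $i$ and $i'$ *partners*. For orthogonal and symplectic factors, $i'=i$. Choose bases in which the factor acts on partners as $W$ and $W^\#=J\bar WJ^\dagger$. Here $J$ is the symplectic form in the symplectic case, and $J=I$ otherwise. The vector $\Phi=n_i^{-1/2}\sum_k|k\rangle\otimes J|k\rangle$ spans the invariants of $L_i\otimes L_{i'}$.

If $d>1000a$, the subspace $L$ in the definition of $a$ is a sector with $r_i=1$ and no partner. We call this sector *exempt*. In all cases, the non-exempt sectors have total dimension at most $1000a$.

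**Step 1: the permutation of sectors.** The group $H$ permutes the sectors. Query one vector from each sector and measure the sector of the output. If no $h\in H$ induces the observed map, reject. Otherwise replace $U$ by $h^{-1}U$ for such an $h$.

This preserves $\operatorname{dist}(U,H)$. If $U$ was in $H$, it now lies in the subgroup $H_1$ that preserves every sector.

An element of $H_1$ normalizes each large factor. So it acts on $V_i$, $i\geq1$, as $W_i\otimes B_i$. It also preserves the line spanned by $\Phi$, so $W_{i'}\propto W_i^\#$ for partners.

**Step 2: the structure of $U$.** We run four families of tests, none of which ever rejects an element of $H_1$. We show that some test rejects with probability at least $0.99$ unless there are unitaries $W_i,B_i$ with the following properties. Here $U_i$ is the polar factor of $P_iUP_i$.

- **(P1)** $\|U-U_0\oplus\bigoplus_iW_i\otimes B_i\|=O(\eta)$. Also $\|(U-W_i\otimes B_i)(I\otimes|y\rangle)\|_2=O(\eta)$ for all $i\ge1$ and unit vectors $y\in R_i$.
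- **(P2)** $W_{i'}=W_i^\#$ for all partners.
- **(P3)** A product unitary nearest to $UP_i$ in $\|\cdot\|_2$ is at distance $O(\eta)$ from it, and its factor on $R_i$ is proportional to $B_i$.

Each test is repeated a constant number of times. In analysing a test we may assume the conclusions of the earlier ones. One failed conclusion suffices for rejection, so no union bound is needed. Tests (b)–(d) omit the exempt sector, where $W_i=U_i$ will do. They reject whenever an output leaves its sector.

*(a) Block form.* Apply Lemma S2 to the sum $P$ of a uniformly random subset of the non-exempt $P_i$. Put $\sigma^2=\sum_i\|(I-P_i)UP_i\|_2^2$, summed over the non-exempt sectors.

The quantity $\|(I-P)UP\|_2^2$ is at most $\sigma^2$ and has mean at least $\sigma^2/4$. So it is at least $\sigma^2/8$ with probability at least $1/7$. We may thus assume $\sigma=O(\eta)$.

By unitarity, the leakage out of the exempt sector equals the leakage into it. Consequently
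$$\Bigl\|U-\bigoplus_iU_i\Bigr\|_2=O(\eta). \tag{S4}$$

*(b) Product form, coarsely.* Fix a sector $i\ge1$ and drop its index from $L,R,n,r$. Apply the product test of Ref. [26] to $O(nr/\eta)$ pairs of Choi states on this sector. That is, swap-test their $L$ parts. By (S4) and Lemma S1, replacing $U$ by $U_i$ moves the joint state by only $O(\sqrt\eta)$.

Let $\lambda$ be the largest squared Schmidt coefficient of the Choi state of $U_i$. One pair rejects with probability at least $(1-\lambda)/2$. Some product operator is within $\sqrt{nr(1-\lambda)}$ of $U_i$ in $\|\cdot\|_2$, and its polar factor is a product unitary within twice that distance.

Let $W\otimes B$ be a product unitary nearest to $UP_i$, extended by the identity outside $V_i$. Define $\Delta=(W\otimes B)^\dagger U-I$ as a map $V_i\to\mathbb C^d$. We may now assume
$$\|\Delta\|_2^2\le c_1\eta, \tag{S5}$$
for any small constant $c_1$ fixed in advance.

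*(c) Product form, finely.* Draw independent uniformly random unit vectors $y,y'\in R$. Run the first test of Lemma S3 on $L$ with $q=\lceil r/\eta\rceil$. A query to $A$ is simulated by appending $y$, applying $U$, and discarding $R$. A query to $A'$ uses $y'$ instead.

For an operator $Y$ on $V_i$ write $Y_y=(I\otimes\langle y|)Y(I\otimes|y\rangle)$. Let $Z_y$ be the polar factor of $I+(P_i\Delta)_y$. Put $\xi_y=\|\Delta(I\otimes|y\rangle)\|_2^2$, whose mean is $\|\Delta\|_2^2/r$.

Apply Lemma S1 with range $L\otimes By$. The test behaves as if $A=WZ_y$ and $A'=WZ_{y'}$, up to an error $\sqrt{q\xi_y}+\sqrt{q\xi_{y'}}$ in the state. By (S5), the mean of this error is $O(\sqrt{c_1})$.

We now bound the distance between $Z_y$ and $Z_{y'}$ from below. Let
$$\Lambda(Y)=\frac{\operatorname{Tr}_RY}r\otimes I+I\otimes\frac{\operatorname{Tr}_LY}n-\frac{\operatorname{Tr}Y}{nr}I$$
be the orthogonal projection onto sums of local operators. Put $\Delta^\circ=P_i\Delta-\Lambda(P_i\Delta)$. Both partial traces of $\Delta^\circ$ vanish.

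Stationarity in $W$ and $B$ makes both partial traces of $P_i\Delta$ Hermitian. Since $I+\Delta$ is an isometry, the Hermitian part of $P_i\Delta$ is $-\Delta^\dagger\Delta/2$. Hence
$$\Lambda(P_i\Delta)=-\tfrac12\Lambda(\Delta^\dagger\Delta).$$
This has two consequences. First, with (S4),
$$\|\Delta^\circ\|_2^2\ge\|\Delta\|_2^2-\tfrac14\|\Delta\|_2^4-O(\eta^2). \tag{S6}$$
Second,
$$\mathbb E\|Z_y-I-\Delta^\circ_y\|_2\le3\|\Delta\|_2^2/r. \tag{S7}$$
To see (S7), note that $\|Z_y-I-(P_i\Delta)_y\|_2\le\operatorname{Tr}\bigl(I-|I+(P_i\Delta)_y|^2\bigr)\le\xi_y$. Also, each of the three terms of $\Lambda(\Delta^\dagger\Delta)_y$ is, up to sign, positive with mean trace $\|\Delta\|_2^2/r$.

Each entry of $\Delta_y^\circ$ has the form $\langle y|F|y\rangle$ with $F$ traceless. Its mean is zero and its second absolute moment is $\|F\|_2^2/(r(r+1))$. Its fourth absolute moment is at most $9\|F\|_2^4/r^4$, because only the nine derangements in $S_4$ contribute.

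Minkowski's inequality and the Paley–Zygmund inequality now give
$$\|\Delta_y^\circ-\Delta_{y'}^\circ\|_2\ge\frac{\|\Delta^\circ\|_2}{2r}$$
with constant probability. For traceless $X,X'$ with $\|X'\|_2^2\le n$ and any phase $\zeta$,
$$\|(I+X)-\zeta(I+X')\|_2^2=n|1-\zeta|^2+\|X-\zeta X'\|_2^2\ge\tfrac12\|X-X'\|_2^2.$$

Suppose $\|\Delta\|_2\ge C\eta$ with $C$ large. Combine the last two displays with (S6), and apply Markov's inequality to (S7), using that $\|\Delta\|_2$ is small. With constant probability,
$$\min_\zeta\|Z_y-\zeta Z_{y'}\|_2\ge c\|\Delta\|_2/r\ge\eta/r.$$
The idealized test then rejects with a constant probability that does not depend on $c_1$. For small $c_1$, so does the actual test. We may therefore assume $\|\Delta\|_2=O(\eta)$. Together with (S4), this gives (P1) and (P3).

*(d) Duality.* For partners $i,i'$, simulate queries on $L_i$ and $L_{i'}$ as in (c), with fixed vectors in $R_i$ and $R_{i'}$. Run the second test of Lemma S3 with $q=\lceil1/\eta\rceil$, conjugating the second unitary by $J$.

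Now the error from Lemma S1 is $O(\sqrt\eta)$, and $\|Z_y-I\|_2=O(\eta)$. So we may assume $\|W_{i'}-\zeta W_i^\#\|_2=O(\eta)$ for some phase $\zeta$. Moving phases between the $W$ and $B$ factors makes $\zeta=1$.

If $i\ne i'$, replace $W_{i'}$ by $W_i^\#$. If $i=i'$, replace $W_i$ by the polar factor of $(W_i+W_i^\#)/2$. This factor is fixed by $\#$, because $\#$ is an involutive antilinear $*$-automorphism. Each replacement has size $O(\eta)$ in $\|\cdot\|_2$. So (P2) holds, and (P1) and (P3) are preserved.

Test (a) costs $O(Q\ell^2)$ queries. Tests (b)–(d) cost $O(\sum_in_ir_i/\eta)=O(a\ell/\delta)$.

**Step 3: the coset of $N$.** Assume (P1)–(P3). We successively multiply $U$ by known unitaries, until it is within $O(\delta)$ of $N$.

Estimates that succeed with probability $0.8$ are repeated $O(\ell)$ times in parallel. We keep one that is close to a majority of the others. This loses a constant factor in accuracy, and makes all $O(a)$ such estimates correct together with probability $0.99$.

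*(a) The fixed sector.* Let $G=H_1|_{V_0}$. Large factors act trivially on $V_0$, and the centre contributes at most $\dim V_0$ to $\dim G$. The other simple factors act trivially on the exempt sector.

On an irreducible summand of dimension $k$ for the identity component, at most $\log_2k$ simple factors act nontrivially. Therefore
$$\dim G\le\dim V_0+300\sum_{S\text{ not large}}D(S)=O(a\ell).$$

Run Proposition S6 on $V_0$ with $\beta=0.01$, rejecting if a query leaves $V_0$. Multiply $U$ by the inverse of the estimate, and run Proposition S7 on $V_0$. Together these use $O(\ell)$ rounds and $O(a\ell^3/\delta)$ queries.

An element of $H_1$ passes with probability at least $0.98$. For any $U$, the probability of passing while the corrected $U_0$ is more than $4\delta$ from $I$ is at most $0.01$.

*(b) The multiplicity spaces.* For each $i\geq 1$ with $r_i>1$, learn $B_i$ up to a phase by the last part of Proposition S6. One estimate uses $m=O(r_i^2\ell^2/\delta)$ queries. In each query, feed $L_i$ with half of a fresh maximally entangled state, and afterwards discard that state.

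By (P3), the resulting isometry on $R_i$ is within $O(\eta/\sqrt{n_i})$ of the ideal one in $\|\cdot\|_2$. Its overlap with the ideal isometry is $I+\operatorname{Tr}_L(P_i\Delta)/n_i\succeq0$. By Lemma S1, the squared error in the state is $O(m\eta^2/(r_in_i))=O(\delta)$. So each estimate succeeds with probability at least $0.8$.

Multiply $U$ on $V_i$ by $I\otimes\hat B_i^{-1}$, and absorb the remaining phase into $W_i$. Now $U$ is within $O(\delta)$ of $I\oplus\bigoplus_iW_i\otimes I$, where $W_{i'}\propto W_i^\#$ for partners. This substep costs $O(a\ell^3/\delta)$ queries.

*(c) Phases.* Phase estimation on $k$ copies of a known eigenvector takes one round, and has error $O(1/k)$ with probability $0.9$. If a run makes at most $c/\delta$ queries, an $O(\delta)$ perturbation of the queried unitary changes its outcome distribution by at most $0.1$.

For partners, $\Phi$ is an eigenvector of $W_i\otimes W_{i'}$. Estimate its eigenvalue to within $O(\delta)$. Cancel it by a scalar on $V_{i'}$, using a square root if $i=i'$. After an $O(\delta)$ change of the $W_i$, we again have $W_{i'}=W_i^\#$.

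Next consider a factor $\mathrm{SU}(n)$. If $n>c/\delta$, then $W_i$ is already within $\pi/n=O(\delta)$ of $\mathrm{SU}(n)$. Otherwise use $\lfloor c/(n\delta)\rfloor$ copies of the antisymmetric vector $\Omega\in L_i^{\otimes n}$ to estimate $\det W_i$ to within $O(n\delta)$. Cancel it by an $n$th root on $V_i$, and by the conjugate scalar on the partner if there is one. Then $W_i$ is within $O(\delta)$ of $\mathrm{SU}(n)$.

This substep costs $O(a\ell/\delta)$ queries.

*(d) Signs.* For an orthogonal factor we now have $W=W_i\in\mathrm O(n)$, and it remains to find $\det W$. All corrections on this sector have had the form $I\otimes(\cdot)$. So (P1) gives $\|(U-W\otimes B)(I\otimes|y\rangle)\|_2=O(\eta)$ for a unitary $B$ with $\|B-I\|=O(\delta)$.

Fix $y$, and write
$$M=(I\otimes\langle By|)P_iU(I\otimes|y\rangle)=W(I+X).$$
Then $\|X\|_2=O(\eta)$. Since we are comparing two isometries, $\operatorname{Re}\operatorname{Tr}X=O(\eta^2)$.

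Controlled on a qubit in the state $|+\rangle$, query all registers of either $\Omega\otimes y^{\otimes n}$ or $\Phi^{\otimes\lfloor n/2\rfloor}\otimes y^{\otimes2\lfloor n/2\rfloor}$. For odd $n$, the second branch also holds one unqueried register whose $R$ part is $y$. The overlaps of the queried registers with the same vectors, with $y$ replaced by $By$, are
$$\det M=\det W\cdot e^{\operatorname{Tr}X+O(\eta^2)}\qquad\text{and}\qquad\bigl(\operatorname{Tr}(M^TM)/n\bigr)^{\lfloor n/2\rfloor}=e^{\operatorname{Tr}X+O(\eta)}.$$
Both have modulus $1-O(\eta)$, and their ratio is $\det W+O(\eta)$.

Map the two known states on $L_i^{\otimes n}$ to a common vector, and measure the control in the $|\pm\rangle$ basis. The outcome is $\det W$ with probability $1-O(\sqrt\delta)$. If it is $-1$, multiply $U$ by a fixed reflection on $L_i$. This substep costs $O(a\ell)$ queries.

**Decision.** Let $K^{-1}$ be the product of the corrections in Step 3, and let $U$ denote the unitary at the start of that step. With probability at least $0.9$, either we have rejected or
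$$\operatorname{dist}(K^{-1}U,N)\le C_*\delta,$$
where $C_*$ does not depend on $c_*$. If $U\in H_1$, then with probability at least $0.9$ we have not rejected and this bound holds.

Since $N\subset H$, the bound implies $|\operatorname{dist}(U,H)-\operatorname{dist}(K,H)|\le C_*\delta$. Accept exactly when $\operatorname{dist}(K,H)\le C_*\delta$. For $c_*<1/(2C_*)$, both errors are below $1/3$.

The protocol has $O(\ell)$ rounds. Since $a/\varepsilon\le Q$, it makes $O(Q\ell^3)$ queries. ∎

## III. Lower bound

For a unit vector $v$, put $R_v(\theta)=I+(e^{i\theta}-1)vv^\dagger$. The next lemma is an elementary form of the boundary-derivative estimate for bounded holomorphic functions.

**Lemma S8.** *Let $0<\theta_0\le1$, and let $v$ be a random unit vector with $\mathbb Evv^\dagger\preceq\sigma I$. Suppose that $\operatorname{dist}(R_v(\theta),H)\ge2\varepsilon$ for all $v$ in the support and all $\theta\in[\theta_0,2\theta_0]$. Then every test of the form (1) with both errors at most $1/3$ has $m\ge1/(11\sigma\theta_0)$.*

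*Proof.* Write $p(U)=\|f(U)\|^2$, where $f(U)=\sqrt T|U^{\otimes m}\rangle\!\rangle$. Let $U_*$ maximize $p$ on $\mathrm U(d)$. Since $p(U_*)\ge2/3$, we have $\operatorname{dist}(U_*,H)<\varepsilon$. Put
$$g(Z)=\langle f(U_*),f(U_*Z)\rangle/p(U_*).$$
This is a homogeneous polynomial of degree $m$, with $g(I)=1$ and $|g|\le1$ on $\mathrm U(d)$. If $\operatorname{dist}(Z,H)\ge2\varepsilon$, then $U_*Z$ is $\varepsilon$-far, so $|g(Z)|\le2^{-1/2}$.

The real part of the derivative of $g$ at $I$, in a Hermitian direction $X$, equals $\operatorname{Tr}\rho X$ for some Hermitian $\rho$. Euler's identity gives $\operatorname{Tr}\rho=m$.

For any unit vector $v$, expand $g(I+(z-1)vv^\dagger)=\sum_{k\ge0}c_kz^k$, and put
$$F(\theta)=1-\tfrac12\operatorname{Re}\bigl[g(R_v(\theta))+g(R_v(-\theta))\bigr]=\sum_k\operatorname{Re}c_k\,(1-\cos k\theta).$$
Then $F\ge0$. Fejér's integral $\frac1\pi\int_0^\pi\frac{1-\cos k\theta}{1-\cos\theta}\,d\theta=k$ gives
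$$v^\dagger\rho v=\sum_kk\operatorname{Re}c_k=\frac1\pi\int_0^\pi\frac{F(\theta)}{1-\cos\theta}\,d\theta.$$
In particular $\rho\succeq0$.

The unitaries $R_v(\pm\theta)$ are inverse to each other, so they are equally far from $H$. For $v$ in the support, it follows that $F\ge1-2^{-1/2}$ on $[\theta_0,2\theta_0]$. Using $1-\cos\theta\le\theta^2/2$, we get $v^\dagger\rho v\ge1/(11\theta_0)$. On the other hand, $\mathbb Ev^\dagger\rho v\le\sigma m$. ∎

**Proof of Theorem 2.** First suppose that $H$ has an invariant subspace of dimension $b$, with $1\le b\le d/2$. Put $s=\max\{\sqrt{b/d},6\varepsilon\}$. For $\varepsilon\le1/9$ we have $s^2\le1/2$.

Take $v=su+\sqrt{1-s^2}\,u'$, where $u$ and $u'$ are independent uniform unit vectors in the subspace and its complement. Then $\mathbb Evv^\dagger\preceq(s^2/b)I$. For $0\le\theta\le2$, the off-diagonal block of $R_v(\theta)$ has norm at least $\theta s/3$. So Lemma S8 applies with $\theta_0=6\varepsilon/s$, and gives
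$$m\ge\frac b{66s\varepsilon}\ge c\min\left\{\frac b{\varepsilon^2},\frac{\sqrt{bd}}\varepsilon\right\}. \tag{S8}$$

If every irreducible summand has dimension at most $2d/3$, we can choose $b\ge d/3$. Then $m\ge cd/\varepsilon\ge cQ$.

Otherwise there is an irreducible summand $L$ of dimension $n>2d/3$, and $n\geq2$. Let $H_L$ be the restriction of $H$ to $L$.

Suppose $H_L=\mathrm U(L)$. Then a simple ideal of the Lie algebra of $H$ maps isomorphically onto $\mathfrak{su}(L)$. It acts trivially on $L^\perp$, whose dimension is less than $n$. Hence $1\le a\le d-n$, and (S8) with $b=d-n$ proves the theorem.

Finally, suppose $H_L\ne\mathrm U(L)$. We claim that for some unit vector $v\in L$, the reflection $R=R_v(\pi)|_L$ has distance at least an absolute constant $c_0\in(0,1/2]$ from $H_L$.

- If $H_L$ is not transitive on the sphere, (F4) gives unit vectors $x,y$ with $\|hx-y\|\ge c_0$ for all $h\in H_L$. Multiply $y$ by a phase so that $\langle x,y\rangle$ is real. The reflection along $v\propto x-y$ sends $x$ to $y$, which proves the claim.
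- If $H_L$ is transitive, then by (F5) it preserves a symplectic form $J$ up to phases, and $n\ge4$. For any $v$, the matrix $R^TJRJ^{-1}$ is the product of the reflections along the orthogonal vectors $\bar v$ and $Jv$. So it has both eigenvalues $\pm1$, and its distance from every phase is at least $1$. For $h\in H_L$, the matrix $h^TJhJ^{-1}$ is a phase. Hence $\|R-h\|\ge1/2$.

For $0<\theta\le c_0$, let $k\le4/\theta$ be an integer nearest to $\pi/\theta$. Distance to a subgroup is subadditive under products, so
$$c_0\le k\operatorname{dist}(R_v(\theta)|_L,H_L)+\theta/2.$$
Thus $\operatorname{dist}(R_v(\theta),H)\ge c_0\theta/8$. The same holds with $hv$ in place of $v$, for every $h\in H$.

For Haar-random $h\in H$, Schur's lemma gives $\mathbb E(hv)(hv)^\dagger\preceq I/n$. For $\varepsilon\le c_0^2/32$, Lemma S8 applies with $\theta_0=16\varepsilon/c_0$. It gives $m\ge cd/\varepsilon\ge cQ$. ∎

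## IV. Symmetry testing without logarithms

**Proof of Theorem 3.** Put $\eta=\varepsilon/9$ and $\kappa(g)=\min_{|\zeta|=1}\|gUg^{-1}-\zeta U\|_2$. Draw a Haar-random $g\in\mathcal G$, and apply Lemma S3 with $q=\lceil1/\eta\rceil$:

- If $g$ is unitary, use the first test with $A=U$ and $A'=g^{-1}Ug$.
- If $g$ is complex conjugation followed by a unitary $W$, use the second test with $A=U$ and $A'=W^\dagger UW$.

This uses $O(d/\varepsilon)$ queries and never rejects an element of $H$. It rejects with constant probability unless the set $\{g:\kappa(g)<\eta\}$ has measure above $1/2$.

In that case every $g$ is a product of two elements of this set. Since $\kappa(gg')\le\kappa(g)+\kappa(g')$, we get $\kappa\le2\eta$ everywhere.

Regard $u=U/\sqrt d$ as a unit vector in Hilbert–Schmidt space, on which $\mathcal G$ acts by conjugation. The average of the projector $uu^\dagger$ over $\mathcal G$ is invariant, and is within $2\eta/\sqrt d<1/4$ of $uu^\dagger$ in operator norm. Its top eigenvalue is therefore simple.

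A suitably scaled top eigenvector $Y$ satisfies $\|Y-U\|_2\le4\eta$, and $gYg^{-1}\propto Y$ for all $g$. The matrix $Y$ is invertible, and its polar factor has the same covariance. So that factor lies in $H$, and it is within $8\eta<\varepsilon$ of $U$. A constant number of parallel repetitions completes the proof. ∎

For Z-symmetry, the phase in $gUg^{-1}\propto U$ is a $d$th root of unity that depends continuously on $g$. It therefore equals $1$, and $H$ is the diagonal group.

The upper bound in the last row of Table I follows from Lemma S2. Indeed, the two off-diagonal blocks of $U$ have equal Hilbert–Schmidt norm, and taking polar factors of the diagonal blocks gives $\operatorname{dist}(U,H)=O(\|(I-P)UP\|_2)$.
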